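# Learning Read-Constant Programs over Arbitrary Finite Groups, and Lower Bounds for Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Programs over finite groups, or equivalently permutation branching programs of bounded width, compute all of NC¹ in polynomial length. We show that they become easy to learn when each variable is read a constant number of times. For every fixed finite group, solvable or not, a deterministic polynomial time algorithm learns such programs exactly from nonadaptive membership queries. It is not told the order of the reads, and its hypothesis is a circuit. Over every finite monoid that is not a group, the same task needs exponentially many membership queries.

The combinatorial lemma behind the algorithm also improves the $\Omega(n\log\log n)$ length bounds of Cai and Lipton for AND, and of Barrington and Straubing for thresholds. Length $\Omega(n\log n/\log\log n)$ is necessary for AND over any fixed finite group, and for threshold $t$ in oblivious branching programs of any fixed width $w$ when $w<t\le n-w$. For fixed $t>w\ge4$ this is optimal up to the factor $\log\log n$.

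## 1 Introduction

A program over a finite monoid is a sequence of instructions. Each instruction inspects the input and emits an element of the monoid, and the input is accepted if the product of these elements lies in a prescribed set. By Barrington's theorem [6], programs of polynomial length over any nonsolvable group compute exactly NC¹. Gavaldà, Tesson and Thérien [14, 15] set out to classify monoids by the learnability of their programs. The positive results for groups all concern special kinds of solvable groups.

Chattopadhyay, Gavaldà, Hansen and Thérien [11] brought a second parameter into this study. They learned, from membership queries, the Boolean functions represented by constant degree polynomials over a finite ring in which each variable occurs in a constant number of monomials. Such a polynomial is a read-constant program over an Abelian group whose instructions may inspect several variables. They pointed out that their result does not seem to carry over to programs over nilpotent groups.

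It is not obvious that a read bound should help over a nonsolvable group. For Boolean formulas it does not: under cryptographic assumptions, read-thrice formulas are hard to learn even with membership queries [4]. The reduction makes many copies of each variable and checks with a long AND that the copies agree. Read-constant programs over groups cannot compute a long AND, and we show that this weakness suffices to learn them.

**Our Results** We classify all finite monoids in the read-constant setting.

> *Read-constant programs over a fixed finite monoid $M$ are exactly learnable in polynomial time from membership queries if and only if $M$ is a group* (Theorem 5 and Corollary 6).

The algorithm queries only inputs of constant Hamming weight. It allows instructions that inspect any constant number of variables, so the class of [11] is contained in the Abelian case. Unlike the algorithm of [11] it is improper, since it outputs a circuit.

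The weight that must be queried is governed by the length needed to compute AND. In estimating it we obtain new lower bounds.

> *Over any fixed finite group, AND requires length $(1-o(1))\,n\log n/\log\log n$* (Theorem 7).

> *A family of symmetric functions with bounded-width branching programs of length $o(n\log n/\log\log n)$ already has bounded-width read-once programs* (Theorem 9 and Corollary 10).

The second statement is not limited to permutation programs. For fixed $t>w\ge 4$, it places the length of width-$w$ programs for threshold $t$ between $\Omega(n\log n/\log\log n)$ and $O(n\log n)$.

Finally, programs of length $o(n\log n/\log\log n)$ over a fixed group are exactly learnable in time $2^{o(n)}$ with no read bound. Read-constant permutation programs of polylogarithmic width are exactly learnable in quasipolynomial time (Theorems 11 and 13).

**Overview of Our Techniques** The starting point is a sunflower lemma for words. Among $(2mk)^k$ variables that are each read $k$ times, some $m$ are read in *rounds*. In each round the variables take turns, and all turns have the same length. The order of the turns may change arbitrarily between rounds. Insisting on a common order, up to reversal, would cost a number of variables doubly exponential in $k$. We avoid this cost by first making the chosen variables interchangeable, so that their order is irrelevant.

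Over a group this needs only conjugation and the pigeonhole principle. In a general branching program states can merge, and the effect of a read depends on where the next merges happen. We record those places as extra occurrences of the variable and apply the lemma to the enlarged word.

For groups it follows that two functions of the class cannot differ at just one corner of a cube of large constant dimension. A finite table therefore predicts any corner from the others. With this table we move a Hamming ball of known values from the origin to any desired input. The order of the reads is never reconstructed.

**Relations to Existing Work** Programs over Abelian groups are learnable from membership queries [15]. With equivalence queries as well, so are programs over certain solvable groups such as $S_3$ and $A_4$ [8, 14], and read-once programs of known order, which are automata [3]. We know of no earlier polynomial time exact learner for read-constant programs over arbitrary groups.

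Cai and Lipton [10] proved that permutation programs of bounded width need length $\Omega(n\log\log n)$ for AND. Barrington and Straubing [7] proved the same bound for nonconstant thresholds in general bounded width. Alon and Maass [1] and Babai, Pudlák, Rödl and Szemerédi [5] obtained $\Omega(n\log n)$ for majority (see also [17]), but their bounds weaken as the threshold approaches $0$ or $n$. To our knowledge, $n\log\log n$ has remained the best bound for AND over general groups and for small thresholds.

Theorem 2 is a counterpart of the low-weight theorem of Péladeau and Thérien [18] on which [11] rests. Its qualitative content, which is all that Corollary 6 needs, can also be extracted from the Ramsey arguments of [7, 10]. The idea of moving a Hamming ball is due to Gopalan, Nisan, Servedio, Talwar and Wigderson [16], who used it with a majority rule to compute functions of low sensitivity.

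The proof of Lemma 1 is modelled on that of Erdős and Rado [13]. The variant with a common order was studied by Dudek, Grytczuk and Ruciński [12]. The upper bound of Anastos, Jin, Kwan and Sudakov [2] shows that the doubly exponential cost is unavoidable there.

## 2 Preliminaries

### 2.1 Programs over Finite Monoids

Let $M$ be a finite monoid. An *instruction of arity $d$* reads at most $d$ of the Boolean variables $x_1,\dots,x_n$, possibly none, and emits an element of $M$ depending only on their values. A *program* $F$ is a sequence of instructions, and $F(x)$ is the product of the emitted elements. Together with an accepting set $A\subseteq M$, it computes the Boolean function that is $1$ exactly when $F(x)\in A$.

The *length* of a program is its number of instructions. It is *read-$k$* if each variable is read by at most $k$ instructions. The arity is $1$ unless stated otherwise. We write $\mathcal C_{M,d,k}$ for the class of functions computed by read-$k$ programs of arity $d$ over $M$. This class is closed under fixing variables to constants.

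A *branching program of width $w$* is a program over the monoid of all maps $[w]\to[w]$, composed from left to right, with a start state and a set of accepting final states. It is a *permutation program* if all emitted maps are bijections. These programs are oblivious. A leveled width-$w$ program in which the nodes of a level may read different variables can be made oblivious by handling one node at a time. This doubles the width and multiplies the length by $w$.

For $S\subseteq[n]$, let $\chi_S$ be its characteristic vector. The *top* of a subcube is its point with all free variables equal to $1$. An exact learner may query the target at points of its choice, and must output a Boolean circuit equivalent to the target.

### 2.2 Structural Properties of Programs

For a word $W$ and a set $Y$ of letters, let $W|_Y$ be the word obtained by deleting all other letters. A set $Y$ of $m$ letters is *aligned* if $W|_Y$ is a concatenation of factors of the form
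$$y_1^{a}\,y_2^{a}\cdots y_m^{a},$$
where $a\ge1$ and $y_1,\dots,y_m$ is an ordering of $Y$. Both $a$ and the ordering may vary between factors. We call these factors *rounds*, and their pieces $y_i^a$ *turns*.

Number the occurrences of each letter from left to right. All turns of a given round then consist of occurrences with the same interval of numbers.

**Lemma 1.** *Let $X$ be a set of at least $(2mk)^k$ letters, each occurring exactly $k$ times in $W$. Then $X$ has an aligned subset of size $m$.*

*Proof.* Put $N_t=(2mk)^{k-t+1}$. We prove the following by downward induction on $t\le k$. Suppose $|X|\ge N_t$ and $W|_X$ is cut into $t$ factors, with every letter of $X$ occurring exactly $a_j\ge1$ times in factor $j$. Then $X$ has an aligned subset of size $m$. The lemma is the case $t=1$.

If $t=k$, then every $a_j$ is $1$ and any $m$ letters are aligned.

Let $t<k$. Suppose there are a cut inside some factor $j$ and a number $0<i<a_j$ such that at least $N_{t+1}$ letters occur exactly $i$ times in that factor before the cut. Keep these letters, split the factor at the cut, and apply the induction hypothesis.

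Otherwise, for each cut inside factor $j$, at most $(a_j-1)N_{t+1}$ letters occur in that factor on both sides of the cut. The *span* of a letter in a factor is the interval from its first to its last occurrence there. Join two letters by an edge if their spans overlap in some factor.

When two spans overlap, one of them contains the left end of the other. Looking at the cut just before each left end, we find at most
$$|X|\sum_j(a_j-1)N_{t+1}\le |X|(k-1)N_{t+1}$$
edges. By Turán's theorem there is an independent set of size at least $|X|/(2kN_{t+1})\ge m$. Any $m$ of its letters have disjoint spans in every factor, so they are aligned. □

**Theorem 2.** *Let $G$ be a finite group of exponent $e$, let $F$ be a program of arity $d$ over $G$, and let $z\in\{0,1\}^n$. Let $X$ be a set of at least $kd\,(2ek|G|)^k$ variables, each read at most $k$ times. Then some $Y\subseteq X$ of size $e$ satisfies $F(z\oplus\chi_Y)=F(z)$.*

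*Proof.* A variable of $X$ shares an instruction with at most $k(d-1)$ others. Choose greedily $X'\subseteq X$ of size at least $(2ek|G|)^k$ such that no instruction reads two of its variables. Append instructions that always emit the identity, until each variable of $X'$ is read exactly $k$ times.

Let $a_p$ be the element that instruction $p$ emits on $z$, and let $u_p=a_1\cdots a_p$, with $u_0=1$. If instruction $p$ reads a variable of $X'$, let $b_p$ be the element emitted when that variable is flipped, and put $h_p=u_{p-1}b_pu_p^{-1}$. Since $u_{p-1}a_pu_p^{-1}=1$, telescoping gives, for every $Y\subseteq X'$,
$$F(z\oplus\chi_Y)\,F(z)^{-1}=\prod_{p\text{ reads a variable of }Y}h_p, \tag{1}$$
with the factors in program order.

Each variable of $X'$ has a list of $k$ elements $h_p$. At least $(2ek)^k$ variables have the same list $(g_1,\dots,g_k)$. By Lemma 1, applied to the sequence of reads, they contain an aligned set $Y$ of size $e$. A round whose turns consist of occurrences $i,\dots,j$ contributes $(g_i\cdots g_j)^e=1$ to (1). □

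**Corollary 3.** *Let $c=c(G,d,k)=2kd\,(4ek|G|^2)^{2k}$. No two functions of $\mathcal C_{G,d,k}$ on $c$ variables differ at exactly one point.*

*Proof.* Let the functions be computed by programs $F_1,F_2$, and suppose they differ at $z$. Running $F_1$ in the first coordinate and then $F_2$ in the second gives a read-$2k$ program over $G\times G$, a group of exponent $e$. Theorem 2 gives a nonempty $Y$ whose flip changes neither $F_1(z)$ nor $F_2(z)$. So the functions also differ at $z\oplus\chi_Y$. □

## 3 Learning with Membership Queries

### 3.1 Idea of the Learning Algorithm

A *completion rule of order $r$* for $f$ is a procedure with the following property. For every subcube of dimension $r$, when given the values of $f$ at the $2^r-1$ points other than the top, it returns the value at the top.

Corollary 3 provides one rule $T$ of order $c$ that works for all of $\mathcal C_{G,d,k}$. List the functions of the class on $c$ variables, find the entry that matches the given values, and return its value at the top. On a subcube of a function in the class, a match exists by closure under restrictions, and it is unique by Corollary 3. When there is no match, $T$ returns $0$.

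Starting from the points of weight less than $c$, we could use $T$ to fill in the cube level by level, but this takes exponential time. To evaluate a single input $y$, we instead follow [16] and fix the variables to their values in $y$ one at a time. At each stage we keep only the low-weight values of the current restriction.

### 3.2 The Learning Algorithm

---

**Algorithm 1:** Evaluate$(y)$

**Input:** A point $y\in\{0,1\}^n$, a completion rule of order $r$ for $f$, and the values $v_0(S)=f(\chi_S)$ for $|S|<r$.

**Output:** $f(y)$.

1. For $j=1,\dots,n$, and each $S\subseteq\{j+1,\dots,n\}$ with $|S|<r$:
   - If $y_j=0$, let $v_j(S)=v_{j-1}(S)$.
   - If $y_j=1$ and $|S|<r-1$, let $v_j(S)=v_{j-1}(S\cup\{j\})$.
   - If $y_j=1$ and $|S|=r-1$, obtain $v_j(S)$ by applying the rule to the values $v_{j-1}(U)$ for $U\subsetneq S\cup\{j\}$.
2. Return $v_n(\emptyset)$.

---

**Lemma 4.** *Algorithm 1 returns $f(y)$. It performs at most $n\sum_{i<r}\binom ni$ steps, each a copy or one application of the rule.*

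*Proof.* We show by induction on $j$ that $v_j(S)$ is the value of $f$ at the point that agrees with $y$ on the first $j$ coordinates and with $\chi_S$ on the others. This holds for $j=0$, and the first two cases preserve it.

In the third case, consider the subcube with free variables $S\cup\{j\}$, with the first $j-1$ variables set as in $y$, and with all others $0$. It has dimension $r$ and its top is the point in question. By induction, the values at its other points are the $v_{j-1}(U)$. The rule therefore returns the correct value. The count of steps is immediate. □

**Theorem 5.** *Fix a finite group $G$ and an arity $d$, and let $c=c(G,d,k)$. A deterministic algorithm learns $\mathcal C_{G,d,k}$ exactly in time $n^{O(kc)}$, querying only the inputs of weight less than $c$. In particular, the time is polynomial for every fixed $k$.*

*Proof.* If $n<c$, query every point and output a circuit for the truth table.

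Otherwise build the table for $T$. After instructions that read no variable are merged with their neighbours, a read-$k$ program on $c$ variables has at most $kc$ instructions. There are at most $(c+1)^d|G|^{2^d}$ choices for each. So the table, and a circuit for $T$, can be constructed in time $2^{O(kc\log c)}\le n^{O(kc)}$.

Now query all points of weight less than $c$. Output Algorithm 1 as a circuit in $y$, with the answers built in as constants. By Lemma 4 this circuit computes the target and has size $n^{O(kc)}$. □

**Corollary 6.** *Let $M$ be a finite monoid and let $d,k\ge1$ be fixed. If $M$ is a group, then $\mathcal C_{M,d,k}$ is exactly learnable from membership queries in deterministic polynomial time. Otherwise, every deterministic exact learner that uses only membership queries needs at least $2^n-1$ of them.*

*Proof.* The first part is Theorem 5. If $M$ is not a group, a suitable power of a non-invertible element is an idempotent $u\ne1$. Given $z\in\{0,1\}^n$, let instruction $i$ emit $1$ if $x_i=z_i$ and $u$ otherwise. With accepting set $\{1\}$, this read-once program accepts only $z$. After fewer than $2^n-1$ queries, all answered $0$, at least two such targets remain possible. □

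Theorem 5 covers, for example, read-$k$ formulas of constant depth $h$ built from $\mathrm{MOD}_q$ gates of unbounded fan-in, for any fixed $q$. Keep one register in $\mathbb Z_q$ per level. Compute each child gate, add its output to the register of its parent, and then undo its computation. This is a permutation program of width $q^h$ that reads each variable at most $2^hk$ times.

## 4 Lower Bounds for Bounded Width

### 4.1 Programs over Groups

**Theorem 7.** *For every fixed finite group $G$, a program over $G$ computing the AND of $n$ variables has length at least $(1-o(1))\,n\log n/\log\log n$.*

*Proof.* Fix $0<\varepsilon<1$ and let $k=\lfloor(1-\varepsilon)\log n/\log\log n\rfloor$. Every nonempty flip of the all-ones input changes the value of the program. By Theorem 2, fewer than $k(2ek|G|)^k\le n^{1-\varepsilon+o(1)}$ variables are read at most $k$ times. The length is therefore at least $(1-o(1))nk$. □

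### 4.2 General Branching Programs

Throughout this subsection, $\lambda=\operatorname{lcm}(1,\dots,w)$.

**Theorem 8.** *For every $w$ there is a constant $C$ with the following property. In a branching program of width $w$, let $X$ be a set of at least $(2mk)^{Ck}$ variables, each read at most $k$ times. Then there is $Y\subseteq X$ of size $m$ such that, for $S\subseteq Y$, the final state on input $\chi_S$ depends only on $|S|$. Writing $\sigma(|S|)$ for this state, we have $\sigma(\ell)=\sigma(\ell+\lambda)$ whenever $w\le\ell\le m-\lambda$.*

*Proof.* Both conclusions pass to subsets of $Y$. So, after enlarging $C$, we may assume $m\ge2w+2$. Set the variables outside $X$ to $0$, and pad the program so that each variable of $X$ is read exactly $k$ times.

Let the steps be $1,\dots,L$. Step $p$ leads from layer $p-1$ to layer $p$, by the map $a_p$ on input $0$ and by $b_p$ if it reads a $1$. Let $Z_{p,r}=a_{p+1}\cdots a_r$ be the map from layer $p$ to layer $r$ on input $0$.

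*Naming the states.* We give every state a *birth time* and a *name* in $[w]$, layer by layer. One state is *older* than another if its pair (birth time, name) is lexicographically smaller.

- In layer $0$, all birth times are $0$ and the names are distinct. The start state has name $1$.
- A state of layer $p$ that has a preimage under $a_p$ inherits the pair of its oldest preimage.
- The other states of layer $p$ receive birth time $p$ and the unused names.

Names within a layer are distinct, and from now on all maps act on names. The states sharing a pair form a *track*, which is present in an interval of layers. A track *ends at step $r$* if its last layer is $r-1$. Those present in layer $L$ thus end at step $L+1$. The track of the start state is the oldest, so every $Z_{0,r}$ fixes the name $1$.

On input $0$, a computation stays on its track until the track ends, and then moves to an older one. Hence a computation started in layer $p$ visits only tracks born by time $p$, and these are present in layer $p$. For $p<r\le L$ we conclude:
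$$Z_{p,r}=Z_{p,r-1}\quad\text{unless a track present in layer $p$ ends at step $r$.} \tag{2}$$

*The enlarged word.* Suppose step $p$ reads $y\in X$. Create one *read symbol* for this step. Also create $w$ *markers belonging to this read*, one for each track present in layer $p$. The *time* of a marker is the step $r>p$ at which its track ends, and the marker *carries* the map $Z_{p,\min(r,L)}$. All these symbols count as occurrences of the letter $y$.

Form a word by listing, for $r=1,\dots,L+1$, first the read symbol of step $r$ if there is one, and then all markers of time $r$ in any order. Every variable occurs $K=(w+1)k$ times. From (2) we obtain:

$(*)$ If $p<p'$ are reads, then $Z_{p,p'-1}$ is the map carried by the last marker of $p$ that precedes the read symbol of $p'$, or the identity if there is none. Also, $Z_{p,L}$ is carried by the last marker of $p$.

The *type* of a variable describes its $K$ symbols in order. For a read symbol it records the map $b_p$. For a marker it records the carried map and which of the variable's $k$ reads the marker belongs to. There are at most $((k+1)w^w)^K$ types, and for a suitable $C=C(w)$,
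$$((k+1)w^w)^K\,(2mK)^K\le(2mk)^{Ck}.$$
Lemma 1 thus gives an aligned set $Y$ of $m$ variables of one type. Call a round *active* if it contains a read symbol. Every turn of an active round then contains one.

*Claim: an active round contains no marker belonging to a read of an earlier round.*

Suppose it does. Since the types agree, each of its turns contains such a marker. Choose one in each of the turns $2,4,\dots,2w+2$. Let $p^*$ be the last step, among the earlier rounds, that reads a variable of $Y$.

Each of the turns $1,3,\dots,2w+1$ contains a read symbol. So the times of the chosen markers are strictly increasing and greater than $p^*$. Their tracks are therefore distinct. Each of these tracks is present in some layer $p\le p^*$ and ends at a step after $p^*$, so it is present in layer $p^*$. This gives $w+1$ tracks in one layer, which is impossible. The claim follows.

*Evaluating the program.* Let $S\subseteq Y$ have size $\ell\ge1$, and let $p_1<\dots<p_s$ be the steps that read a variable of $S$. The final state on $\chi_S$ is the image of the name $1$ under
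$$b_{p_1}\,Z_{p_1,p_2-1}\,b_{p_2}\,Z_{p_2,p_3-1}\cdots b_{p_s}\,Z_{p_s,L}.$$
Consider one of these reads $p$, and suppose it is symbol number $i$ of its variable. The common type and $i$ determine $b_p$. By $(*)$, the factor after $b_p$ is determined by the type together with the numbers of the markers of $p$ that precede the next read $p'$. There are four cases.

1. If $p'$ is in the same turn, these are the markers numbered below the variable's next read symbol.
2. If $p'$ is in a later turn of the same round, they are the markers of $p$ in that round.
3. If $p'$ is in the next active round, they are the markers of $p$ in the rounds before that one, by the claim.
4. If there is no next read, we use all markers of $p$.

In each case the factor depends only on the case and on $i$. It does not depend on which variables are read at $p$ and $p'$.

Each active round $j$ has exactly $\ell$ turns from $S$. Its contribution is therefore
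$$(B_jE_j)^{\ell-1}B_jD_j,$$
where the maps $B_j,E_j,D_j$ do not depend on $S$. Here $B_j$ is the contribution of one turn, $E_j$ comes from case 2, and $D_j$ comes from case 3 or 4. The final state thus depends only on $\ell$.

Finally, every map $g:[w]\to[w]$ satisfies $g^{i}=g^{i+\lambda}$ for $i\ge w-1$. This gives $\sigma(\ell)=\sigma(\ell+\lambda)$ for $\ell\ge w$. □

For a symmetric function $f$, let $f_i$ be its value on inputs of weight $i$.

**Theorem 9.** *Fix $w$. Let $f$ be a symmetric function of $n$ variables with $f_i\ne f_{i+\lambda}$ for some $w\le i\le n-w-\lambda$. Every branching program of width $w$ for $f$ has length $\Omega(n\log n/\log\log n)$, where the constant depends only on $w$.*

*Proof.* Negating all variables replaces $i$ by $n-i-\lambda$, so we may assume $i\le n/2$. Fix $i-w$ variables to $1$. At least $n/2$ variables remain free, and the restricted function differs on weights $w$ and $w+\lambda$.

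Let $m=w+\lambda$ and $k=\lfloor\log n/(2C\log\log n)\rfloor$. By Theorem 8, fewer than $(2mk)^{Ck}\le n^{1/2+o(1)}$ of the free variables are read at most $k$ times. The others account for $\Omega(nk)$ instructions. □

Threshold $t$ is the function that accepts the inputs of weight at least $t$.

**Corollary 10.**

1. *For fixed width $w$, length $\Omega(n\log n/\log\log n)$ is necessary for threshold $t$ whenever $w<t\le n-w$, and for $\mathrm{MOD}_q$ whenever $q$ is fixed and does not divide $\lambda$.*
2. *A family of symmetric functions has bounded-width branching programs of length $o(n\log n/\log\log n)$ if and only if it has bounded-width read-once branching programs.*

*Proof.* For the first part, apply Theorem 9 with $i=\min(t-1,\,n-w-\lambda)$ for thresholds, and with the least multiple $i\ge w$ of $q$ for $\mathrm{MOD}_q$.

For the second, suppose the short programs have width $w$. For large $n$, Theorem 9 shows that $f_i$ has period $\lambda$ on $w\le i\le n-w$. One pass can count the ones up to $w$, the zeros up to $w$, and the weight modulo $\lambda$. This determines $f$ and uses width $(w+1)^2\lambda$. The converse is trivial. □

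For fixed $t$, a standard hashing construction nearly matches the first part. By a random choice, there are $O(\log n)$ colourings of the variables with $t$ colours such that every $t$-set receives all colours in one of them. For each colouring, read the colour classes in turn and check that each contains a $1$. Four states suffice (waiting, found, failed, accepted), and the length is $O(n\log n)$.

## 5 Extension to Greater Length and Width

For fixed $G$ and $d$ we have $c(G,d,k)=(2k)^{O(k)}$. Theorem 5 therefore gives quasipolynomial time for $k=O(\log\log n/\log\log\log n)$. We can also replace the read bound by a length bound.

**Theorem 11.** *Fix a finite group $G$, and let a bound $L=o(n\log n/\log\log n)$ be given. Programs over $G$ of length at most $L$ are exactly learnable from nonadaptive membership queries in deterministic time $2^{o(n)}$.*

*Proof.* Let $k=\lfloor\log n/(5\log\log n)\rfloor$, so that $c=c(G,1,k)\le\sqrt n$ for large $n$. The rule $T$ for $\mathcal C_{G,1,k}$ can be built in time $2^{O(kc\log c)}=2^{o(n)}$. Call a variable *heavy* if the target program reads it more than $k$ times. At most $h=\lfloor L/k\rfloor=o(n)$ variables are heavy.

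We construct a completion rule of order $r=2h+c$. Given a subcube of dimension $r$, search for a bit $b$ and a set $H$ of at most $h$ of its free variables with the following property: $T$ returns $b$ on every $c$-dimensional face that contains the top and has no free variable in $H$. Return $b$.

The heavy variables of the subcube, together with the true value at the top, form such a pair. Any two such pairs $(H,b)$ and $(H',b')$ have $b=b'$, because at least $c$ free variables avoid $H\cup H'$. So the rule is correct. It makes $2^{O(r)}$ calls to $T$. Since $r=o(n)$, Lemma 4 completes the proof. □

Applied to permutation programs of width $w$, Theorem 2 pays for the order of the symmetric group $S_w$. The next lemma is polynomial in $w$, at the price of a worse dependence on $k$. Its proof combines a separation step in the style of [1] with the reachability argument used for read-once programs in [9].

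**Lemma 12.** *Let $w\ge2$, $0\le t\le s\le k$ and $R=(2w)^k$. Let $\Pi_1,\dots,\Pi_t$ be permutation programs of width $w$ on a set $X$ of at least $R^{2s-t}$ variables. Suppose every variable is read by each program, and at most $s$ times in total. Then there is a nonempty $Y\subseteq X$ such that each program has the same final state on $\chi_Y$ as on $0$.*

*Proof.* We use induction on $2s-t$. The case $t=0$ is trivial, so let $t\ge1$ and $N=R^{2s-t-1}$. Whenever we regard a segment of a program as a program, its start state is the state in which input $0$ enters it.

Suppose some $\Pi_j$ can be cut in two so that at least $N$ variables are read in both parts. Set all other variables to $0$ and apply the induction hypothesis to the resulting $t+1$ programs. We may thus assume that every cut is crossed by fewer than $N$ variables.

Each $\Pi_j$ orders $X$ by first reads. We claim that there are disjoint sets $X_1,\dots,X_w$ of size $(t+1)N$, no two of which interleave in any of these orders. Since $|X|\ge w^t(t+1)N$, we can begin with $w$ consecutive blocks of size $w^{t-1}(t+1)N$ in the first order.

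Given $w$ sets of size $wa$ and a further order, scan that order. As soon as some unretired set has received $a$ elements since the last retirement, keep those elements and retire the set. Each retirement costs every other set fewer than $a$ elements, so all sets are eventually retired. Doing this for the remaining $t-1$ orders proves the claim.

Let $\Pi_{j,i}$ be the shortest segment of $\Pi_j$ containing the first reads of all variables of $X_i$. For fixed $j$, these segments are disjoint. Delete from $X_i$ every variable that some $\Pi_j$ reads after $\Pi_{j,i}$. Such a variable crosses the cut at the end of that segment, so at least $N$ variables remain in $X_i$. Set all variables outside the remaining sets to $0$. Now $X_i$ is read only in the segments $\Pi_{j,i}$, and these segments read no other free variable.

Apply the induction hypothesis to $X_i$ and $\Pi_{1,i},\dots,\Pi_{t-1,i}$, with $s-1$ in place of $s$. It gives a nonempty $Y_i\subseteq X_i$. On any union of the sets $Y_i$, each of $\Pi_1,\dots,\Pi_{t-1}$ leaves every segment in the same state as on input $0$.

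It remains to choose a nonempty union that works for $\Pi_t$. Rename its states layer by layer so that every step is the identity on input $0$. Number the $Y_i$ in the order of their segments in $\Pi_t$, and let $g_i$ be the permutation that $\Pi_{t,i}$ performs on $\chi_{Y_i}$.

Let $A_0$ consist of the start state, and let $A_i=A_{i-1}\cup g_i(A_{i-1})$. This is the set of states reached by unions of $Y_1,\dots,Y_i$. As there are only $w$ states, $A_i=A_{i-1}$ for some $1\le i\le w$. Then $g_i$ permutes $A_{i-1}$, so it sends some state of $A_{i-1}$ to the start state. This gives the required union, and it contains $Y_i$. □

**Theorem 13.** *Let $w\ge2$ and $k\ge1$ be arbitrary.*

1. *Read-$k$ permutation programs of width $w$ are exactly learnable from nonadaptive membership queries in deterministic time $n^{w^{O(k^2)}}$.*
2. *A permutation program of width $w$ for AND has length $\Omega\big(n\sqrt{\log n/\log w}\big)$.*

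*Proof.* By negating variables, Lemma 12 applies at any base point.

For the first part, pad two given programs so that each reads every variable. Apply the lemma with $t=2$ and total read bound $2k$. As in Corollary 3, no two functions of the class on $c=(2w)^{8k^2}$ variables differ at exactly one point. The programs on $c$ variables can be listed in time $2^{\mathrm{poly}(c)}$. This gives a completion rule of order $c$, and Lemma 4 finishes the proof.

For the second part, let the length be $L\ge n$ and put $k=\lceil2L/n\rceil\le 3L/n$. At least $n/2$ variables are read between $1$ and $k$ times. Fix the others to $1$ and apply the lemma at the all-ones input with $t=1$. It follows that $n/2<(2w)^{2k^2}$. □

## 6 Future Work

The exponent in Theorem 5 depends on $G$ and $k$, although a target has a description of only $O(n\log n)$ bits. We do not know whether the exponent can be made an absolute constant, or for which groups the learner can output a read-$k$ program.

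Corollary 6 concerns membership queries alone. Its hard targets are conjunctions, which become easy once equivalence queries are allowed. Classifying the monoids whose read-constant programs are learnable with both kinds of query is a natural next step.

For constant thresholds a factor of $\log\log n$ remains between the two bounds. It comes from the $k^{O(k)}$ in Lemma 1 and Theorem 8. Our argument also exploits symmetry, because it gives no control over the order within a round. It therefore does not improve the other bound of [7], for computing products in a nonsolvable group by programs over solvable monoids.
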